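# The Accuracy Limit of Pattern-Based Pre-Processing for Semi-Random Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-random matrix completion, each entry of an $n\times n$ low-rank matrix is revealed with probability $p$, and an adversary then reveals more. Cheng and Ge handle the adversary with a pre-processing step that looks only at the positions of the revealed entries. For constant rank, incoherence and condition number, they obtain relative squared error $\tilde O(1/\sqrt{np})$, and they ask whether recovery can be exact.

We show that the limit of this approach is $1/(np)$. A pre-processing step that keeps $O(n\log n)$ entries achieves error $O(1/(np))$ at every local minimum. For $p\le n^{-0.1}$, keeping $n^{1+c/\log\log n}$ entries gains at most a constant factor, and keeping $n^{1-o(1)}/p$ entries gains at most a factor $n^{o(1)}$. These lower bounds hold for every recovery algorithm. With $\tilde O(n/p)$ entries the error drops to zero. The hard instances are built from Ruzsa–Szemerédi graphs.

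The same construction shows that weights satisfying the spectral guarantee of Cheng and Ge can leave local minima with error close to $1/(np)$, however many entries they keep.

## 1 Introduction

Fast algorithms for matrix completion are usually analyzed under uniform sampling. The semi-random model tests how much they depend on this assumption. There is an unknown incoherent matrix $M^\star\in\mathbb R^{n\times n}$ of rank $r$. A set $\Omega_0$ contains each position independently with probability $p$. An adversary sees $M^\star$ and $\Omega_0$, and picks a set $\Omega\supseteq\Omega_0$ of entries to reveal. We write $d=np$, and we measure an estimate $M$ by
$$\operatorname{err}(M)=\|M-M^\star\|_F^2/\|M^\star\|_F^2 .$$

The added entries are correct, but Cheng and Ge [CG18] showed that they can create bad local minima. Their remedy is to reweight $\Omega$, using tools from graph sparsification, until it resembles a random graph. This step never reads a value of $M^\star$. In this paper, we determine how much accuracy such a step can deliver.

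### 1.1 Pattern-Based Pre-Processing

A *pattern-based rule* is a randomized map from $\Omega$ to a nonnegative matrix $W$ supported on $\Omega$. It may use unlimited time. It knows $n,p,r$ and upper bounds on the incoherence $\mu$ and the condition number $\kappa^\star$. The rule *keeps* the entries where $W_{ij}>0$.

We call $W$ *$\beta$-spectral* if its row and column sums are at most $n$ and $\|W-J\|\le\beta n$, where $J$ is the all ones matrix. The algorithm of [CG18] computes such weights and then minimizes
$$f(U,V)=2\|UV^\top-M^\star\|_W^2+\tfrac12\|U^\top U-V^\top V\|_F^2+\lambda\sum_{i=1}^{2n}(\|Z_i\|-\alpha)_+^4,\qquad Z=\begin{pmatrix}U\\V\end{pmatrix}.\tag{1}$$
Here $U,V\in\mathbb R^{n\times r}$ and $\|X\|_W^2=\sum_{i,j} W_{ij}X_{ij}^2$.

Put $\chi=\mu r\kappa^\star$. The main theorem of [CG18] says that all local minima have error at most $\epsilon$ once $d\ge C\chi^6\log n/\epsilon^2$. Without an adversary, $\tilde O(n)$ entries give exact recovery for constant $\chi$. Those entries are still present in $\Omega$, so one might expect a better rule, or a better analysis, to remove the dependence on $\epsilon$.

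### 1.2 Our Results

Our main result is that the adversary can hide the useful entries from every pattern-based rule. Throughout, $c$ and $C$ denote positive constants.

**Theorem 1.1 (Main).** *Let $d\ge1$ and $t\ge C$. Fix a pattern-based rule that keeps at most $tn$ entries, and any estimator that sees $\Omega$, $W$ and the values of the kept entries. In each case below, there are a rank-one matrix $M^\star$ with $\mu\le2$ and an adversary such that the stated bound holds with probability at least $0.9$.*

*(a) If $t^{C\log\log t}\le1/p$, the error is at least $c/d$.*

*(b) If $t\,e^{C\sqrt{\log t}}\le1/p$, the error is at least $e^{-C\sqrt{\log t}}/d$.*

In particular, at the usual rate $p=\operatorname{polylog}(n)/n$, exact recovery requires keeping $n^{2-o(1)}$ entries. We match the lower bound by improving the guarantee of [CG18] from $\chi^6/\epsilon^2$ to $\chi^2/\epsilon$, with sparse weights.

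**Theorem 1.2 (Matching Upper Bound).** *Let $0<\epsilon<1$ and $d\ge\max\{\log n,C\chi^2/\epsilon\}$. There is a polynomial-time pattern-based rule that keeps $O(\chi^2n\log n)$ entries such that, with high probability, all local minima of (1) have error at most $\epsilon$. Here $\alpha,\lambda$ are chosen as in Section 4. If $d\ge C\chi^2\log n/\epsilon$, the running time can be made $\tilde O(|\Omega|\operatorname{poly}(\chi/\epsilon))$.*

For constant $\chi\ge 2$ and $C\log^2n\le d\le n^{0.9}$, this gives the following trade-off.

| Entries kept | Best achievable error |
|---|---|
| from $Cn\log n$ to $n^{1+c/\log\log n}$ | $\Theta(1/d)$ |
| from there to $(n/p)\,e^{-C\sqrt{\log n}}$ | between $e^{-C\sqrt{\log n}}/d$ and $O(1/d)$ |
| $C(n/p)\log^2n$ | $0$ |

For the last row, keep each revealed entry independently with probability $C\log^2n/d$. The result contains a uniform sample of rate $C\log^2n/n$. Nuclear norm minimization is exact on such a sample [Che15], and further correct constraints do not change its solution.

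The weights of [CG18] need not be sparse. Our last theorem shows that dense weights meet the same limit in Objective (1). Let $\nu^2=\mu r\sigma_1^\star/n$, where $\sigma^\star_1=\|M^\star\|$.

**Theorem 1.3 (Dense Weights).** *Fix $\Lambda\ge1$. Let $n$ be sufficiently large, $\log n\le d\le n^{1/8}$ and $d^{-1/2}\le\beta\le1/8$. For every pattern-based rule, there are a rank-one $M^\star$ with $\mu\le4$ and an adversary such that the following holds with probability at least $0.9$. If $W$ is $\beta$-spectral, then for all $\alpha\in[\nu,\Lambda\nu]$ and $\lambda\ge n/\Lambda$, Objective (1) has a local minimum with error at least*
$$\frac{e^{-C_\Lambda\sqrt{\log d}}}{(\beta d)^2}.$$

This range of $\alpha,\lambda$ includes both our choice and that of [CG18]. Their algorithm attains $\beta=O(\sqrt{\log n/d})$, so it leaves a local minimum with error at least $d^{-1-o(1)}/\log n$. For Objective (1), this answers their question about exact recovery in the negative.

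### 1.3 Related Work

**Semi-Random Matrix Completion.** Kelner, Li, Liu, Sidford and Tian [KLL+24] gave a nearly-linear time, high-accuracy algorithm for entries revealed independently with probabilities at least $p$. They reweight adaptively using the observed values, so our lower bounds do not apply to their method. Our adversary inspects $\Omega_0$, as the model of [CG18] allows. We make no claim about the weaker model with independent entries.

**Deterministic Sampling.** Completion from expander patterns is studied in [HSS14, BJ14, LLR16]. Bhojanapalli and Jain [BJ14] observed that a spectral gap and incoherence alone do not give exact recovery. In that setting the matrix may be chosen after the pattern. In ours, the matrix is fixed first, the revealed entries contain a true random sample, and the rule moves last.

**Ruzsa–Szemerédi Graphs.** Graphs made of many large induced matchings go back to Ruzsa and Szemerédi [RS78], who used Behrend's spheres [Beh46]. Fischer et al. [FLN+02] obtained matchings of linear size. Goel, Kapralov and Khanna [GKK12] used such graphs to prove lower bounds for matching sparsifiers; see [AJX26] for a recent extension. Our Lemma 3.1 is a variant of the construction in [FLN+02]. The new step is Lemma 3.2, which turns the graph into a valid semi-random adversary.

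**Non-Convex Optimization.** Our upper bound uses the framework of Ge, Jin and Zheng [GJZ17]. From Chen and Li [CL19] we take a bilinear spectral inequality and the idea of absorbing fourth-order terms into the regularizer. Li, Liang and Risteski [LLR16] assume that the weighted problem for every row is well conditioned. We instead charge the error to the rows where this fails.

## 2 Preliminary

### 2.1 Notations

We write $X_i$ for the $i$-th row of $X$, $\|X\|$ for its spectral norm, and $\mathbf 1_S$ for the indicator of a set. For any matrix $G$, let $\langle X,Y\rangle_G=\sum_{i,j} G_{ij}X_{ij}Y_{ij}$ and $\|X\|_G^2=\langle X,X\rangle_G$. The latter may be negative. A *$p$-random* set contains each element independently with probability $p$. Logarithms are natural.

The singular values of $M^\star$ are $\sigma_1^\star\ge\dots\ge\sigma_r^\star$, with $\sigma_1^\star/\sigma_r^\star\le\kappa^\star$. Incoherence means that the rows of both singular vector matrices have squared norm at most $\mu r/n$. We write $M^\star=U^\star V^{\star\top}$ with $U^{\star\top}U^\star=V^{\star\top}V^\star$. All rows of $U^\star$ and $V^\star$ then have norm at most $\nu$.

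### 2.2 Random Instances

For a lower bound, it is enough to give a joint distribution of $(M^\star,\Omega_0,\Omega)$ in which $\Omega_0\subseteq\Omega$, and $\Omega_0$ is $p$-random and independent of $M^\star$. The adversary samples $\Omega$ from its conditional law given $(M^\star,\Omega_0)$. Suppose that with probability at least $0.9$, $M^\star$ is incoherent and the algorithm fails. By averaging, the algorithm then fails with probability at least $0.9$ on some fixed incoherent $M^\star$.

### 2.3 Known Results

The following facts are used only for the upper bound.

**Lemma 2.1 ([CG18, Corollary 3.4]).** *If $d\ge C\log n/\beta^2$, then with high probability $O(\beta)$-spectral weights can be computed from $\Omega$ in time $\tilde O(|\Omega|/\beta^{O(1)})$.*

**Lemma 2.2 ([LR15, Theorem 5.2]).** *If $d\ge\log n$, then $\|p^{-1}\mathbf 1_{\Omega_0}-J\|=O(n/\sqrt d)$ with high probability.*

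**Lemma 2.3 ([GJZ17, Lemma 6]).** *Let $Z,Z^\star$ have $r$ columns, with $Z^\star$ rotated to minimize the Frobenius norm of $\Delta=Z-Z^\star$. Let $E=ZZ^\top-Z^\star Z^{\star\top}$. Then $\|\Delta\Delta^\top\|_F^2\le2\|E\|_F^2$ and $2(\sqrt2-1)\,\sigma_r(Z^\star)^2\|\Delta\|_F^2\le\|E\|_F^2$.*

**Lemma 2.4 (Matrix Bernstein [Tro12]).** *Let $X_k$ be independent mean-zero matrices of dimensions at most $n$, with $\|X_k\|\le L$. If $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $v$, then $\|\sum X_k\|=O(\sqrt{v\log n}+L\log n)$ with probability at least $1-n^{-10}$.*

## 3 Lower Bound: Hiding the Useful Entries

In this section, we prove Theorem 1.1. The ground truth will vanish outside a large set $T$ of columns. There will also be a set $S$ of nearly $1/p$ rows whose revealed entries almost all lie outside $T$.

For any given $S$ and $T$, the adversary can arrange this by revealing many zeros. The difficulty is that so many added entries may disclose $T$. We need one pattern that is consistent with many pairs $(S,T)$, each with its own valid random sample $\Omega_0$. The following graph provides it. Its construction is in Appendix A.

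**Lemma 3.1.** *For every sufficiently large integer $b$, there are a bipartite graph with sides $\mathcal X,\mathcal Y$, where $|\mathcal X|\le|\mathcal Y|=N$, and a random triple $(B,F,\pi)$ with $B\subseteq\mathcal X$ and $F\subseteq\mathcal Y$, such that:*

1. *$\pi$ is a matching of all of $\mathcal X$ into $\mathcal Y\setminus F$;*
2. *$B$ has a fixed size $\gamma N\ge b$, and all vertices of $\mathcal X$ are equally likely to be in $B$;*
3. *$\Pr[y\notin F\mid x\in B]\le1/b$ for every edge $(x,y)$.*

*Each of the following is achievable:*

*(a) $N\le b^{O(\log\log b)}$ and $\gamma\ge1/48$;*

*(b) $N\le b\,e^{O(\sqrt{\log b})}$ and $\gamma\ge e^{-O(\sqrt{\log b})}$.*

We use left vertices as rows, and give each column a random set of right vertices. The sample $\Omega_0$ is read from the image of $\pi$, and the set $T$ is read from $F$. These are disjoint, which gives the independence that the model requires.

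**Lemma 3.2 (Hidden Rows).** *Let $d\ge1$, and let $b,N,\gamma$ be as in Lemma 3.1 with $N\le1/(4000p)$. There are an integer $\ell\le2000dN$, a multiple $n'\in[n/4,n/2]$ of $\ell$, and a number $\theta\in[\frac{\gamma}{2000d},\frac1{1000d}]$ with the following property. For every $n''$, there is a joint distribution of $\Omega_0\subseteq\Omega\subseteq[n']\times[n'']$, $S\subseteq[n']$ and $T\subseteq[n'']$ such that:*

1. *$\Omega_0$ is $p$-random and independent of $(S,T)$.*
2. *$S$ is independent of $\Omega$, has size $\theta n'\ge b$, and contains each row with probability $\theta$. Its intersections with the consecutive blocks of $\ell$ rows are independent.*
3. *$|T|\ge n''/2$ with probability at least $1-e^{-n''/8}$.*
4. *$\Pr[i\in S,\ j\in T\mid\Omega]\le\theta/b$ for every $(i,j)\in\Omega$.*

*Proof.* A block consists of $\lceil1000dN/|\mathcal X|\rceil$ disjoint copies of the graph. Its number $\ell$ of left vertices satisfies $1000dN\le\ell\le2000dN\le n/2$. Take $\lfloor n/(2\ell)\rfloor$ blocks, and identify their left vertices with $[n']$.

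Draw an independent triple $(B,F,\pi)$ in every copy. Independently in every block, choose one *active* copy uniformly at random. We call all of these choices the *secret*. Let $S$ and $\bar F$ be the unions of the sets $B$ and $F$ over the active copies. Let $\pi$ be the union of the matchings over all copies. Set $\theta=\gamma N/\ell$.

Independently of the secret, give each column $j$ an independent $p$-random set $Y_j$ of right vertices. Define
$$\Omega=\{(i,j):i\text{ has a neighbor in }Y_j\},\qquad\Omega_0=\{(i,j):\pi(i)\in Y_j\},\qquad T=\{j:Y_j\cap\bar F=\emptyset\}.$$
Then $\Omega_0\subseteq\Omega$. The pattern $\Omega$ does not depend on the secret, which gives property 2.

Condition on the secret. Since $\pi$ is injective, $\Omega_0$ is $p$-random. Since the image of $\pi$ avoids $\bar F$, the sets $\Omega_0$ and $T$ depend on disjoint coins. This gives property 1. Also $|\bar F|\le Nn'/\ell\le1/(2000p)$, so the columns belong to $T$ independently with probability at least $3/4$. Hoeffding's inequality gives property 3.

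For property 4, condition instead on all the sets $Y_j$. If $(i,j)\in\Omega$, fix a neighbor $y\in Y_j$ of $i$. The event $j\in T$ requires $y\notin\bar F$. By Lemma 3.1, $\Pr[i\in S,\ y\notin\bar F]\le\theta/b$. ∎

*Proof of Theorem 1.1.* Let $b=\lceil400t\rceil$ and use the corresponding case of Lemma 3.1. For large $C$, the assumption on $t$ implies $N\le1/(4000p)$. Apply Lemma 3.2 to the first $n'$ rows and all $n$ columns. In the other rows, let $\Omega=\Omega_0$ be an independent $p$-random set. Put
$$M^\star=a\mathbf 1_T^\top,$$
where $a\in\{\pm1\}^n$ is uniform and independent of everything else. This is a valid random instance, and $\mu\le2$ whenever $|T|\ge n/2$.

The rule keeps at most $tn\le bn'/100$ entries. Given $\Omega$, its choice is independent of $(S,T)$. By property 4, it keeps at most $\theta n'/100=|S|/100$ entries of $S\times T$ in expectation. Let $S_0$ be the set of rows in $S$ with no kept entry in the columns $T$. By Markov's inequality, $|S_0|\ge|S|/2$ with probability at least $0.98$.

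Condition on this event and on all randomness except the signs $a_i$ for $i\in S_0$. These signs remain independent and uniform. The estimate $M$ is now fixed, because all kept entries in these rows are zero. Since
$$\|M_i-\mathbf 1_T\|^2+\|M_i+\mathbf 1_T\|^2\ge2|T|,$$
each row of $S_0$ independently has squared error at least $|T|$ with probability at least $1/2$. Except with probability $e^{-b/16}$, at least $|S|/8$ rows do. As $\|M^\star\|_F^2=n|T|$,
$$\operatorname{err}(M)\ge\frac{|S|}{8n}\ge\frac{\theta}{32}\ge\frac{\gamma}{64000\,d}.$$
The exceptional events have total probability at most $0.02+e^{-b/16}+e^{-n/8}<0.1$, since $n\ge 1/p\ge t\ge C$. ∎

### 3.1 A Consequence for the Tangent Space

Cheng and Ge suggest reaching exact recovery by showing that the weights approximately preserve norms on the tangent space $\{U^\star X^\top+YV^{\star\top}\}$. The same instance excludes this for every pattern-based rule.

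**Corollary 3.3.** *Let $d$ and $t$ be as in Theorem 1.1(b), and fix any pattern-based rule, with no limit on the entries kept. There are a rank-one $M^\star$ with $\mu\le2$ and an adversary such that, with probability at least $0.9$, the tangent space contains $X,X'$ of unit Frobenius norm with $\|X\|_W^2\le\|X'\|_W^2/t$.*

*Proof.* Let $\bar w=n^{-2}\sum W_{ij}$. The tangent matrix $X'=a\mathbf 1^\top/n$ has $\|X'\|_W^2=\bar w$. By property 4 and Markov's inequality, the weight of $S\times T$ is at most $50\theta n^2\bar w/b$ with probability at least $0.98$. Some row $i\in S$ then has weight at most $200n\bar w/b$ in the columns $T$. If $|T|\ge n/2$, we can take $X=e_i\mathbf 1_T^\top/\sqrt{|T|}$. ∎

## 4 Upper Bound: Sparse Weights with Optimal Error

In this section, we prove Theorem 1.2. Choose $\alpha\in[\nu,2\nu]$ and $\lambda=10^{-6}n/\chi$, so that $\lambda\alpha^2\le10^{-5}\sigma_r^\star$. We show that the error is quadratic in $\beta$, and that this bound survives subsampling even when the spectral parameter does not.

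**Theorem 4.1.** *Let $W$ be $\beta$-spectral with $\beta n\le\lambda/64$. Then all local minima of (1) have error $O(\chi^2\beta^2)$. Moreover, from $W$ alone we can sample weights $W'$ with $O(\chi^2n\log n)$ nonzero entries for which the same bound holds with high probability.*

To measure how the weights distort each row and column, define the $r\times r$ matrices
$$H_i(W)=\sum_j(W_{ij}-1)V_j^{\star\top}V_j^\star,\qquad H_{n+j}(W)=\sum_i(W_{ij}-1)U_i^{\star\top}U_i^\star .$$
The next lemma, proved in Appendix B, says that only large distortions contribute to the error.

**Lemma 4.2.** *If $\|W-J\|\le\lambda/32$, every local minimum of (1) satisfies*
$$\|UV^\top-M^\star\|_F^2\le\frac{72}{\lambda}\sum_{i=1}^{2n}\Big(\|H_i(W)\|-\frac{\sigma_r^\star}{48}\Big)_+^2 .$$

*Proof of Theorem 4.1.* Let $\hat V$ be the matrix with rows $V_j^\star\otimes V_j^\star$. For $i\le n$, the entries of $H_i(W)$ form the $i$-th row of $(W-J)\hat V$. We have $\|\hat V\|_F^2\le\nu^2\|V^\star\|_F^2\le\nu^2\|M^\star\|_F^2/\sigma_r^\star$. The same argument applies to the columns, and $\nu^2\le\chi\sigma_r^\star/n$. Therefore
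$$\frac{72}\lambda\sum_{i=1}^{2n}\|H_i(W)\|^2\le\frac{144\beta^2n^2\nu^2}{\lambda\sigma_r^\star}\|M^\star\|_F^2=O(\chi^2\beta^2)\|M^\star\|_F^2.\tag{2}$$
With Lemma 4.2, this proves the first claim.

Let $s=C\chi^2\log n$ and $\tau=n/s$. Leave each weight $W_{ij}\ge\tau$ unchanged. Independently replace each smaller weight by $\tau$ with probability $W_{ij}/\tau$, and by $0$ otherwise. The result $W'$ has at most $ns$ nonzero entries in expectation, and at most $2ns$ with high probability. If it has more, output zero.

The entries of $W'-W$ are independent, have mean zero, are bounded by $\tau$, and have variance at most $\tau W_{ij}$. Apply Lemma 2.4 with $(L,v)=(\tau,\tau n)$, and then for each $i$ with $(L,v)=(\tau\nu^2,\tau n\nu^4)$. With high probability,
$$\|W'-W\|=O\Big(n\sqrt{\tfrac{\log n}s}\Big)\le\frac\lambda{64},\qquad\max_i\|H_i(W')-H_i(W)\|=O\Big(n\nu^2\sqrt{\tfrac{\log n}s}\Big)\le\frac{\sigma_r^\star}{48}.$$
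So Lemma 4.2 applies to $W'$, and $(\|H_i(W')\|-\sigma_r^\star/48)_+\le\|H_i(W)\|$. The second claim now follows from (2). ∎

*Proof of Theorem 1.2.* By Theorem 4.1, it is enough to find $\beta$-spectral weights with $\beta\le c\sqrt\epsilon/\chi$. When $d\ge C\chi^2\log n/\epsilon$, Lemma 2.1 does this in the stated time.

To remove the logarithm, let $W_0=p^{-1}\mathbf 1_{\Omega_0}$ and $g=\|W_0-J\|$. Let $x_i=n/\max\{n,(W_0\mathbf 1)_i\}$, and define $y_j$ in the same way from the column sums. Then $\|x-\mathbf 1\|\le\|(W_0-J)\mathbf 1\|/n\le g/\sqrt n$, and likewise for $y$. The matrix $W=\operatorname{diag}(x)W_0\operatorname{diag}(y)$ is supported on $\Omega$, has row and column sums at most $n$, and satisfies
$$\|W-J\|\le g+\|xy^\top-J\|\le3g.$$
By Lemma 2.2, $O(1/\sqrt d)$-spectral weights therefore exist with high probability. Minimizing $\|W-J\|$ under the sign, support and sum constraints is a semidefinite program. Solving it to additive error $1$ finds such weights in polynomial time. ∎

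## 5 Application to Dense Weights

In this section, we prove Theorem 1.3. We hide a set of rows and a set of columns at the same time. Where they cross, the adversary adds nothing, so spectral weights must be large there. A heavy entry in the crossing fixes the product $u_iv_j$, while the other entries are too light to correct the common sign of $u_i$ and $v_j$.

**Definition 5.1.** Let $M^\star=\mathbf 1_A\mathbf 1_{A'}^\top$. An entry $(i,j)\in A\times A'$ is a *$(w,\eta)$-trap* if
$$W_{ij}\ge w,\qquad\sum_{j'\in A'\setminus\{j\}}W_{ij'}\le\eta,\qquad\sum_{i'\in A\setminus\{i\}}W_{i'j}\le\eta .$$

**Lemma 5.2.** *Let $M^\star=\mathbf 1_A\mathbf 1_{A'}^\top$ with $\mu\le4$, and let $W\ge0$ have row and column sums at most $n$. Let $\alpha\in[\nu,\Lambda\nu]$ and $\lambda\ge n/\Lambda$. Suppose there are $k$ distinct $(w,\eta)$-traps, where $k\ge2$ is even and*
$$1+\eta+\sqrt{k\eta}\le c_\Lambda w^2/n$$
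*for a sufficiently small $c_\Lambda>0$. Then (1) has a local minimum with error at least $k/(2n)$.*

We defer the proof to Appendix C. It remains to show that no rule can avoid the traps.

*Proof of Theorem 1.3.* Use Lemma 3.1(b) with $b=\lceil C'd^3\rceil$, where $C'$ is large in terms of $\Lambda$. Lemma 3.2 applies, with $\ell\le d^{4+o(1)}$ and $\theta\ge e^{-O(\sqrt{\log d})}/d$.

**The instance.** Let $P=[n']$ and $\bar P=[n]\setminus P$. On $P\times\bar P$, use Lemma 3.2 to get rows $S\subseteq P$ and columns $T\subseteq\bar P$. On $\bar P\times P$, use an independent transposed copy to get columns $S'\subseteq P$ and rows $T'\subseteq\bar P$. On $P\times P$ and $\bar P\times\bar P$, let $\Omega=\Omega_0$ be an independent $p$-random set. Put
$$M^\star=\mathbf 1_{S\cup T'}\mathbf 1_{S'\cup T}^\top .$$
This is a valid random instance. With probability $1-o(1)$ we have $|T|,|T'|\ge n/4$, and so $\mu\le4$.

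Call a revealed entry of $P\times P$ *crowded* if another revealed entry has the same row and a column in the same block, or the same column and a row in the same block. The expected number of crowded entries is at most $2d^2\ell=o(n)$. By the Chernoff and Markov bounds, with probability $1-o(1)$ the set $\Omega\cap(P\times P)$ has at most $2pn'^2$ entries, at most $6d$ in each row and column, and $o(n)$ crowded ones. Condition on such an $\Omega$ and on a $\beta$-spectral output $W$. The pairs $(S,T)$ and $(S',T')$ remain independent.

**Many entries are heavy.** Let $w=1/(8p)$, and call an entry of $P\times P$ *heavy* if its weight is at least $w$. The total weight of $P\times P$ is at least $n'^2-\beta nn'\ge n'^2/2$. The entries that are not heavy carry at most $n'^2/4$, so the heavy ones carry at least $n'^2/4$. Since $w\ge2$,
$$\sum_{\text{heavy}}W_{ij}^2\le4\|W-J\|_F^2\le4\beta^2n^3.$$
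By Cauchy–Schwarz, there are $\Omega(n/\beta^2)$ heavy entries. The set $\mathcal H$ of heavy entries that are not crowded therefore also has size $\Omega(n/\beta^2)$.

**Many heavy entries are traps.** Let $X=|\mathcal H\cap(S\times S')|$, so that $\mathbb EX=\theta^2|\mathcal H|$. The indicators of two entries are independent unless their rows share a block or their columns share a block. Hence $\operatorname{Var}X\le12d\ell\,\mathbb EX$. As $d\ell/\mathbb EX\le d^{7+o(1)}/n=o(1)$, we have $X\ge\mathbb EX/2$ with probability $1-o(1)$.

Let $\eta=1000n/b$. Fix $(i,j)\in\mathcal H$ and condition on $i\in S$ and $j\in S'$. The other revealed entries of row $i$ in $P\times P$ have columns outside the block of $j$. The probability that one of these columns is in $S'$ is at most $6d\theta\le0.006$. By property 4 of Lemma 3.2, the weight of row $i$ in the columns $T$ has expectation at most $n/b$. It exceeds $\eta$ with probability at most $0.001$. The same bounds hold for column $j$. So $(i,j)$ fails to be a $(w,\eta)$-trap with conditional probability at most $0.014$.

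By Markov's inequality, at most $\mathbb EX/4$ of the entries counted by $X$ fail to be traps, except with probability $0.056$. Thus with probability at least $0.94$ there are $\mathbb EX/4$ traps.

We can select an even number $k=\Theta(\theta^2n/\beta^2)$ of them with $2\le k\le n/d$, because $\theta^2n\to\infty$ and $\beta^2\ge1/d$. Now $w^2/n=n/(64d^2)$, while $\eta$ and $\sqrt{k\eta}$ are both $O(n/(\sqrt{C'}d^2))$. Lemma 5.2 gives a local minimum with error $\Omega(\theta^2/\beta^2)$, as claimed. ∎

## 6 Conclusions

We showed that pattern-based pre-processing with a near-linear budget has optimal error $\Theta(1/(np))$ for constant rank, incoherence and condition number. The dependence of the sampling rate on $\epsilon$ in [CG18] can therefore be improved from $1/\epsilon^2$ to $1/\epsilon$, and no further. A larger budget helps very little until it reaches about $n/p$.

Two gaps remain. The factor $e^{C\sqrt{\log t}}$ in Theorem 1.1(b) comes entirely from Lemma 3.1, and better graphs would reduce it. Theorem 1.3 is nearly tight only when $\beta$ is close to $d^{-1/2}$. We do not know the best error at local minima for dense weights with a weaker spectral guarantee, or with none.

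## A Omitted Proof from Section 3

*Proof of Lemma 3.1.* Suppose we have a set $\mathcal V\subseteq\{-K,\dots,K\}^m$ of at least $b$ vectors and integers $1\le g\le\rho$ such that
$$\|v\|^2=\rho,\qquad|\langle v,v'\rangle|\le\rho-g\qquad\text{for all distinct }v,v'\in\mathcal V.$$
For an integer $L$, let
$$\mathcal X=[L]^m\times\mathbb Z_{4\rho},\qquad\mathcal Y=\{1-K,\dots,L+K\}^m\times\mathbb Z_{4\rho}\times\{\pm1\}.$$
Join $(z,q)$ to $(z+sv,q,s)$ for all $v\in\mathcal V$ and $s=\pm1$. Each edge determines its vector $v$.

Choose $v^*\in\mathcal V$ and $q^*\in\mathbb Z_{4\rho}$ uniformly and independently. The *height* of a vertex whose first two coordinates are $(z,q)$ is $\langle v^*,z\rangle+q+q^*$ modulo $4\rho$. Let $B$ be the set of left vertices with height in $[0,g)$. Let $F$ be the set of right vertices with height in $[-\rho,\rho)$.

The two neighbors $(z+sv^*,q,s)$ of $(z,q)$ have heights that differ by $2\rho$. Exactly one of them is outside $F$, and we call it $\pi(z,q)$. The map $\pi$ is injective, since $v^*$ and the image determine $(z,q)$. This gives property 1.

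For each $z$, exactly $g$ values of $q$ put $(z,q)$ in $B$. Thus
$$|B|=gL^m,\qquad N=8\rho(L+2K)^m,\qquad\gamma=\frac g{8\rho}\Big(\frac L{L+2K}\Big)^m.$$
Because $q^*$ is uniform, the event $x\in B$ has probability $g/(4\rho)$ and is independent of $v^*$. This gives property 2, provided $L^m\ge b$.

If $x\in B$ and the edge $(x,y)$ has vector $v\ne v^*$, then the height of $y$ lies in $[g-\rho,\rho)$, and so $y\in F$. Hence $\Pr[y\notin F\mid x\in B]\le\Pr[v^*=v]\le1/b$, which is property 3. It remains to choose $\mathcal V$ and $L$.

(a) Let $m$ be the least even integer with $m\ge16\log b$. Two random vectors in $\{\pm1\}^m$ satisfy $|\langle v,v'\rangle|>m/2$ with probability at most $2e^{-m/8}$. A union bound gives $b$ vectors that work with $K=1$, $\rho=m$ and $g=m/2$. Taking $L=2m$ gives $\gamma\ge1/(16e)\ge1/48$ and $N=b^{O(\log\log b)}$.

(b) Let $m=\lceil\sqrt{\log b}\rceil+2$ and $K=\lceil(mb)^{1/(m-2)}\rceil=e^{O(\sqrt{\log b})}$. Squared norms in $[K]^m$ take at most $mK^2$ values. So some value $\rho\le mK^2$ is shared by at least $K^{m-2}/m\ge b$ vectors. Their pairwise inner products are positive integers below $\rho$, so $g=1$ works. Take $L=K$. Since $K^{m-2}\le2^mmb$, we get $\gamma=1/(8\rho\,3^m)\ge e^{-O(\sqrt{\log b})}$ and $N\le b\,e^{O(\sqrt{\log b})}$.

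In both cases $L^m\ge b$. ∎

## B Omitted Proof from Section 4

*Proof of Lemma 4.2.* Stack $U^\star$ and $V^\star$ into $Z^\star$, and define $\Delta$ and $E$ as in Lemma 2.3. The rotation does not change $h_i=\|H_i(W)\|$. Write $G=W-J$, $y_i=\|\Delta_i\|$, $\delta=\sum y_i^2$ and $q=\sum y_i^4$. The upper right block of $E$ is $E_{12}=UV^\top-M^\star$.

Let $D=\operatorname{diag}(I,-I)$, and let $Q$ be the last term of (1). We have $U^\top U-V^\top V=Z^\top DZ$ and $Z^{\star\top}DZ^\star=0$. Expanding gives
$$f=\tfrac12\|E\|_F^2+2\|E_{12}\|_G^2+\|Z^{\star\top}D\Delta\|_F^2+Q.$$

For a function $\phi$, let $\mathcal D\phi$ be the value of $(\frac{d^2}{ds^2}-4\frac d{ds})\phi(Z+s\Delta)$ at $s=0$, with $Z^\star$ held fixed. At a local minimum, $\mathcal Df\ge0$. Along this line, $E$ becomes $E+s(E+\Delta\Delta^\top)+s^2\Delta\Delta^\top$. So $\mathcal D$ maps any quadratic form $\psi(E)$ to $2\psi(\Delta\Delta^\top)-6\psi(E)$. The third term of $f$ scales by $(1+s)^2$, so its contribution is nonpositive. Using $\|\Delta\Delta^\top\|_F^2\le2\|E\|_F^2$, we get
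$$\|E\|_F^2\le4\|\Delta_U\Delta_V^\top\|_G^2-12\|E_{12}\|_G^2+\mathcal DQ,\tag{3}$$
where $\Delta_U,\Delta_V$ are the two halves of $\Delta$.

**The weighted terms.** We have $\langle XY^\top,X'Y'^\top\rangle_G=\sum_{i,j}G_{ij}\langle X_i\otimes X'_i,Y_j\otimes Y'_j\rangle$. As in [CG18, CL19], this implies
$$|\langle XY^\top,X'Y'^\top\rangle_G|\le\frac{\|G\|}2\Big(\sum_i\|X_i\|^2\|X'_i\|^2+\sum_j\|Y_j\|^2\|Y'_j\|^2\Big).$$
Write $E_{12}=U^\star\Delta_V^\top+\Delta_UV^{\star\top}+\Delta_U\Delta_V^\top$. The three pairwise $G$-inner products of these summands have absolute values adding up to at most $\|G\|(\nu^2\delta+q/2)$. Also $\big|\|\Delta_U\Delta_V^\top\|_G^2\big|\le\|G\|q/2$. Finally,
$$\|U^\star\Delta_V^\top\|_G^2+\|\Delta_UV^{\star\top}\|_G^2=\sum_i\Delta_iH_i(W)\Delta_i^\top\ge-\sum_ih_iy_i^2.$$
Together these give
$$4\|\Delta_U\Delta_V^\top\|_G^2-12\|E_{12}\|_G^2\le12\sum_ih_iy_i^2+\|G\|(24\nu^2\delta+16q).\tag{4}$$

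**The regularizer.** Fix $i$, and let $x=(\|Z_i\|-\alpha)_+$ and $y=y_i$. Since $\|Z_i^\star\|\le\alpha$, we have $y-2\alpha\le x\le y$. Along $\Delta_i$, the first derivative of $(\|Z_i\|-\alpha)_+^4$ is at least $4x^4$, and the second is at most $12x^2y^2$. So this row contributes to $\mathcal DQ/\lambda$ at most
$$12y^4-16(y-2\alpha)_+^4\le20800\,\alpha^2y^2-y^4.$$
For $y\ge40\alpha$, this inequality follows from $16(0.95)^4>13$. For $y<40\alpha$, it follows from $13y^4\le20800\,\alpha^2y^2$. Thus
$$\mathcal DQ\le20800\,\lambda\alpha^2\delta-\lambda q.\tag{5}$$

**Combining the bounds.** Substitute (4) and (5) into (3), and use $\|G\|\le\lambda/32$ and $\lambda\alpha^2\le10^{-5}\sigma_r^\star$. With $\bar h_i=(h_i-\sigma_r^\star/48)_+$,
$$\|E\|_F^2\le(0.25+0.21)\,\sigma_r^\star\delta+\sum_i\Big(12\bar h_iy_i^2-\frac\lambda2y_i^4\Big)\le\frac{\sigma_r^\star\delta}2+\frac{72}\lambda\sum_i\bar h_i^2.$$
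Since $\sigma_r(Z^\star)^2=2\sigma_r^\star$, Lemma 2.3 gives $\sigma_r^\star\delta\le\|E\|_F^2$. We conclude that $\|E_{12}\|_F^2\le\frac12\|E\|_F^2\le\frac{72}\lambda\sum_i\bar h_i^2$. ∎

## C Omitted Proof from Section 5

*Proof of Lemma 5.2.* We minimize $f$ with prescribed signs on the traps, and show that no sign constraint is active.

Note that $1\le\nu\le2$. Since $w\le n$, the hypothesis gives $\eta<w$, so the traps have distinct rows and distinct columns. Give half of the $k$ traps the sign $s=1$ and the others the sign $s=-1$. Let $\mathcal R$ be the closed set of pairs $(u,v)$ with $su_i\ge0$ and $sv_j\ge0$ for every trap $(i,j)$ of sign $s$.

Every point of $\mathcal R$ has error at least $k/(2n)$. Indeed, for each column $j'\in A'$, at least $k/2$ trap rows $i$ have $u_iv_{j'}\le0$, while $\|M^\star\|_F^2\le n|A'|$.

The function $f$ is coercive. Let $(u,v)$ be a minimizer of $f$ on $\mathcal R$ with the least Euclidean norm, and let $\Gamma=\|u\|^2-\|v\|^2$. We establish three properties of this point.

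**The imbalance is small.** Take the balanced factorization of $M^\star$ and negate both coordinates of every negative trap. This point lies in $\mathcal R$, and the last two terms of (1) vanish there. Its incorrect entries have squared error $4$ and total weight at most $k\eta$. Hence $\Gamma^2/2\le f(u,v)\le8k\eta$, and $|\Gamma|\le4\sqrt{k\eta}\le n$.

**The coordinates are bounded.** Multiplying one coordinate by a positive number preserves $\mathcal R$. So $u_i\,\partial f/\partial u_i=0$, which reads
$$4\lambda(|u_i|-\alpha)_+^3|u_i|=4\sum_jW_{ij}\,u_iv_j\,(M^\star_{ij}-u_iv_j)-2\Gamma u_i^2\le n+2nu_i^2.$$
Since $\lambda\ge n/\Lambda$ and $\alpha\le2\Lambda$, we get $|u_i|\le R$ for some $R=R(\Lambda)\ge1$. Similarly $|v_j|\le R$.

**One factor vanishes off its true support.** Suppose $u_i\ne0$ for some $i\notin A$, and $v_j\ne0$ for some $j\notin A'$. Shrink both slightly while keeping $\Gamma$ fixed. Row $i$ and column $j$ of $M^\star$ are zero, so $f$ does not increase. The norm decreases, which is a contradiction. By symmetry, we may assume that $u_i=0$ for all $i\notin A$.

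Now suppose that $u_iv_j=0$ for a trap $(i,j)$ of sign $s$. Replace $(u_i,v_j)$ by $(s\xi,s)$, where $\xi=w/(2nR^2)\le1$. The new point lies in $\mathcal R$, and the terms of $f$ change as follows.

- The term of the trap decreases by $2W_{ij}(1-(1-\xi)^2)\ge2w\xi$.
- The other entries of $A\times A'$ in row $i$ or column $j$ add at most $4\eta(R+1)^2$.
- The entries of row $i$ outside $A'$ add at most $2nR^2\xi^2$. The entries of column $j$ outside $A$ add nothing.
- The imbalance changes by at most $2R^2$, so its term adds at most $2R^2|\Gamma|+2R^4$.
- The regularizer does not increase, because $\alpha\ge1$.

The total change is at most
$$-\frac{w^2}{2nR^2}+O_\Lambda\big(1+\eta+\sqrt{k\eta}\big),$$
which is negative for small $c_\Lambda$. This contradicts minimality. Therefore $(u,v)$ lies in the interior of $\mathcal R$, and it is a local minimum of $f$. ∎
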